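# The Number of Bregman Projections in LogDet Metric and Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** LogDet metric and kernel learning is solved by Bregman projections, each of which is a rank-one update. The cost of one projection is well understood, but the number of projections is not. In this paper we determine that number in the worst case. With $m$ constraints and slack parameter $\gamma\ge1$, cyclic projection needs $\gamma m^3$ steps up to a logarithmic factor, and the lower bound already holds for one-dimensional data. With hard constraints on $n$ points, the identity as input kernel and polynomially bounded integer thresholds, the answer is $2^{2^{\Theta(n^2)}}$. No order of projections and no choice of slack parameter avoids this bound. We further show that, with one similarity threshold and one dissimilarity threshold, the additive error in a learned distance can remain $\Omega(1/(n\log t))$ for doubly exponentially many steps $t$.

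## 1 Introduction

A common way to adapt a distance function to a task is to list pairs of points that should be close and pairs that should be far apart. One then seeks the metric that satisfies these constraints and is nearest to a baseline. Jain, Kulis, Davis and Dhillon [9] measure nearness by the LogDet divergence. They show that the problem can be solved on the $n\times n$ kernel matrix of the constrained points, and that the solution extends to unseen points.

Their Algorithm 1 projects onto one constraint at a time, at cost $O(n^2)$, and repeats until convergence. Its scalability therefore depends on a quantity that [9] does not bound: the number of projections.

In the first part of this paper, we bound this number from above. With slack parameter $\gamma\ge1$, we show that $\tilde O(\gamma m^3)$ cyclic projections suffice, whatever the dimension and the conditioning of the input kernel, and we give a matching example. With hard constraints and the identity as input kernel, we show that the number of projections is polynomially related to the norm of the inverse of the optimal kernel. This norm is at most $2^{2^{O(n^2)}}$ for small integer thresholds.

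In the second part, we show that this last bound cannot be improved. We construct $n$ points with pairwise constraints on which the algorithm needs $2^{2^{\Omega(n^2)}}$ projections, in any order, to get one learned distance right within a factor of two. The obstacle to such a construction is that pairwise constraints cannot copy one entry of the kernel matrix to another, and adding points for each copy would use too many points. We move quadratically many entries at once, using Walsh transforms and the pattern of unconstrained pairs.

Finally, we show that the slowness is visible at low accuracy. On a sparse instance with thresholds $1$ and $2$, additive accuracy $\epsilon$ requires $\exp(\Omega(1/(n\epsilon)))$ projections for every $\epsilon\ge2^{-cn}$. On the same instance, the constraint violations become small in polynomial time.

## 2 Related Work

The LogDet formulation and its projection algorithm come from [5, 9, 10]. The algorithm is exact coordinate ascent on the dual problem. Such methods converge linearly under general conditions [11], with constants that depend on the instance. We know of no earlier tight bound for this algorithm.

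Sun and Ye [16] showed that cyclic coordinate descent on quadratics can be slower than the randomized version by the square of the number of variables. The dual Hessian of our one-dimensional example has the same form as their matrix. For array and tensor scaling, Franks and Reichenbach [6] exhibit doubly exponentially ill-conditioned approximate solutions.

Khachiyan's repeated-squaring example gives semidefinite programs of order $n$ whose solutions have size $2^{2^{\Omega(n)}}$; see [12]. Porkolab and Khachiyan [13] prove a general upper bound that is doubly exponential in roughly $n^2$. Tarasov and Vyalyi [18] simulate arithmetic circuits by semidefinite programs and their duals. These constructions use general linear constraints. For matrix completion, Tanigawa [17] gives instances of linear singularity degree, which governs the error bounds of Sturm [15]. Those instances have no positive definite completion, so the LogDet problem is not defined on them.

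We borrow several ideas. Stress matrices and Gale duality are standard in rigidity theory [1, 4]. Forcing optimality by combining a program with its dual is standard in semidefinite programming. The extraction of quadratically many scalar products from one matrix product is in the spirit of Strassen's degeneration [14].

## 3 Bregman Projections with the LogDet Divergence

We first recall the algorithm. We then analyze it with and without slack variables.

### 3.1 The Problem and the Algorithm

Let $\psi(x)=x-1-\log x$. The LogDet divergence $D(K,K_0)$ is the sum of $\psi$ over the eigenvalues of $K_0^{-1}K$. We will use the elementary bounds
$$(x-1)^2\le 2\max(1,x)\,\psi(x),\qquad x\le2\psi(x)+2.\tag{3.1}$$

A constraint $e\in\{1,\dots,m\}$ has a vector $z_e\ne0$, a threshold $b_e>0$ and a sign $\delta_e$, which is $1$ for similarity and $-1$ for dissimilarity. Write $d_K(e)=z_e^TKz_e$. In metric learning, $z_e$ is the difference of two data points. In kernel learning, $z_e=\mathbf e_i-\mathbf e_j$, and we also write $d_K(i,j)$. The problem is
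$$\min_{K\succ0}\ D(K,K_0)\quad\text{s.t.}\quad\delta_e\,(d_K(e)-b_e)\le0\ \text{ for all } e.\tag{3.2}$$
We call it *solvable* if some $K\succ0$ is feasible, and denote its optimum by $K^*$. The basic case in [9] has two thresholds, $u$ for similarity and $\ell$ for dissimilarity. Thresholds that depend on the pair appear in Sections 3.6 and 4 of that paper.

The slack version replaces $b_e$ by a variable $\xi_e$ and adds $\gamma\sum_e\psi(\xi_e/b_e)$ to the objective. We denote its optimum by $K^*_\gamma$. The value $\gamma=\infty$ stands for (3.2).

For dual variables $\lambda\ge0$, define $K_\lambda$ and $\xi$ by
$$K_\lambda^{-1}=K_0^{-1}+\sum_e\delta_e\lambda_ez_ez_e^T,\qquad \frac1{\xi_e}=\frac1{b_e}-\frac{\delta_e\lambda_e}\gamma .$$
On the domain where $K_\lambda\succ0$ and $\xi>0$, the dual function is
$$g_\gamma(\lambda)=\log\det(K_0K_\lambda^{-1})+\gamma\sum_e\log\Big(1-\frac{\delta_e\lambda_eb_e}\gamma\Big).$$
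For $\gamma=\infty$ the last term is $-\sum_e\delta_e\lambda_eb_e$. Note that $g_\gamma\le g_\infty$, $g_\gamma(0)=0$ and $\partial_eg_\gamma=\delta_e(d_{K_\lambda}(e)-\xi_e)$.

Algorithm 1 of [9] starts at $\lambda=0$. A *projection* picks a constraint $e$ and sets
$$\lambda_e\leftarrow\max\Big\{0,\ \lambda_e+\frac{\delta_e\gamma}{\gamma+1}\Big(\frac1{\xi_e}-\frac1{d_{K_\lambda}(e)}\Big)\Big\}.\tag{3.3}$$
This maximizes $g=g_\gamma$ over $\lambda_e\ge0$. Let $K_t$ be the matrix after $t$ projections. A *sweep* projects onto each constraint once.

A dual optimum $\lambda^*$ exists when $\gamma<\infty$ or (3.2) is solvable, since the constraints are affine. Let $\Delta(\lambda)=g(\lambda^*)-g(\lambda)$. Direct expansion gives
$$g(\lambda')-g(\lambda)=\langle\nabla g(\lambda'),\lambda'-\lambda\rangle+D(K_{\lambda'},K_\lambda)+\gamma\sum_e\psi(\xi'_e/\xi_e).\tag{3.4}$$
Applying this with $\lambda^*$ in either position, we get
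$$D(K^*_\gamma,K_\lambda)+\gamma\sum_e\psi(\xi_e^*/\xi_e)\ \le\ \Delta(\lambda)\ \le\ \langle\nabla g(\lambda),\lambda^*-\lambda\rangle-\gamma\sum_e\psi(\xi_e/\xi_e^*).\tag{3.5}$$
The sums in (3.4) and (3.5) are absent when $\gamma=\infty$.

### 3.2 Convergence with Slack Variables

**Theorem 3.1.** *Let $1\le\gamma<\infty$ and $0<\epsilon<1$.*

*(a) Suppose that $b_e/R\le d_{K_0}(e)\le Rb_e$ for all $e$, where $R\ge2$. Then $O(\gamma m^3\log(\gamma mR/\epsilon))$ projections, arranged in sweeps, give $\Delta\le\epsilon$.*

*(b) For every large even $m$ there is a one-dimensional instance, with two thresholds and $R=2$, on which the cyclic order has $\Delta\ge\gamma m/700$ for all $t\le\gamma m^3/1000$. Any $m$ consecutive projections in this range produce an iterate with $|1/K_t-1/K^*_\gamma|\ge1/15$.*

The upper bound rests on the following lemma, which also holds for $\gamma=\infty$.

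**Lemma 3.2.** *Suppose that a sweep increases $g$ by $\Gamma\le1/(64m)$ and ends at $\lambda$. Put $\rho=4\sqrt{m\Gamma}\le1/2$. Then for all $e$ and all $\mu\ge0$,*
$$\partial_eg(\lambda)\,(\mu-\lambda_e)\le\rho\,\xi_e\,|\mu-\lambda_e|.$$

*Proof.* Consider a projection from $K$ to $K'$ that gains $\Gamma_e$. The inner product in (3.4) is nonnegative, so $D(K',K)\le\Gamma_e$. The matrix $K^{-1}K'$ has at most one eigenvalue $x\ne1$, and $\psi(x)\le\Gamma_e\le1/64$ implies $|\log x|\le2\sqrt{\Gamma_e}$. By Cauchy–Schwarz, any two iterates of the sweep are within a factor $\exp(\rho/2)\le1+\rho$ of each other in the semidefinite order.

Just after the projection onto $e$ we have $\delta_e(d_K(e)-\xi_e)\le0$, with equality if $\lambda_e>0$. Neither $\lambda_e$ nor $\xi_e$ changes later in the sweep. Hence at the end $\partial_eg\le\rho\xi_e$, and $|\partial_eg|\le\rho\xi_e$ if $\lambda_e>0$. ∎

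*Proof of Theorem 3.1.* (a) We first bound the initial gap. We use the inequality $\log(1+x)\le\log R+x/R$. The matrix $K_0K_\lambda^{-1}-I$ has rank at most $m$, so
$$g(\lambda)\le m\log R+\sum_e\Big[\frac{\delta_e\lambda_ed_{K_0}(e)}R+\gamma\log\Big(1-\frac{\delta_e\lambda_eb_e}\gamma\Big)\Big].$$
A similarity term is at most $0$. A dissimilarity term is at most $\gamma\max_{y\ge0}(\log(1+y)-y/R^2)\le2\gamma\log R$. Thus $\Delta(0)\le3\gamma m\log R$, and $O(\gamma m^2\log R)$ sweeps can gain more than $1/(64m)$.

Consider any other sweep. Put $x_e=\xi_e/\xi^*_e$, so that $\xi_e|\lambda^*_e-\lambda_e|=\gamma|x_e-1|$. By (3.5) and Lemma 3.2, the gap after the sweep satisfies
$$\Delta\le\gamma\sum_e\big(\rho|x_e-1|-\psi(x_e)\big)\le\gamma m\big(-\rho-\log(1-\rho)\big)\le\gamma m\rho^2=16\gamma m^2\Gamma .$$
So the sweep divides the gap by at least $1+1/(16\gamma m^2)$, which proves (a).

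(b) Take $K_0=1$ and all $z_e=1$. The first $m/2$ constraints are similarity constraints with $u=2/3$. The rest are dissimilarity constraints with $\ell=2$. Let $w=1/K$ and $y_e=1/\xi_e$.

If the maximum with $0$ in (3.3) is ignored, a projection replaces both $w$ and $y_e$ by $(w+\gamma y_e)/(1+\gamma)$. All values then stay in $[1/2,3/2]$. Hence $\lambda_e=\gamma\delta_e(1/b_e-y_e)$ stays nonnegative, and ignoring the maximum is justified. At the optimum, $w$ and all $y_e$ equal $1$.

Let $\chi=(w-1,y_1-1,\dots,y_m-1)$, with the norm $\|\chi\|^2=\chi_0^2+\gamma\sum_{e\geq 1}\chi_e^2$. Each step is the orthogonal projection onto $\{\chi_0=\chi_e\}$, and it lowers $\|\chi\|^2$ by $\frac\gamma{1+\gamma}(\chi_0-\chi_e)^2$.

Apply the same linear steps to a vector $\phi$ that starts at $\phi_e=\frac12\sin(2\pi e/m)$, $0\le e\le m$. Initially $\|\phi\|^2=\gamma m/8$. The mean of $(1-|\sin|)^2$ is $3/2-4/\pi<1/4$, so $\|\chi-\phi\|\le\sqrt{\gamma m}/4$ for large $m$. This distance never increases.

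Let $a_t$ be the value written into $\phi$ at step $t$, and let $a_{e-m}$ be the initial $\phi_e$ for $1\le e\le m$. Then $a_t=(a_{t-1}+\gamma a_{t-m})/(1+\gamma)$. The differences $a_t-a_{t-1}$ are at most $\pi/m$ in absolute value for $t\le1$. Afterwards they obey the same averaging recurrence, so the bound persists. Step $t$ therefore lowers $\|\phi\|^2$ by
$$\frac{1+\gamma}\gamma(a_t-a_{t-1})^2\le\frac{2\pi^2}{m^2}.$$
For $t\le\gamma m^3/1000$ we obtain $\|\phi\|\ge0.32\sqrt{\gamma m}$, and so $\|\chi\|\ge0.07\sqrt{\gamma m}$. Now (3.1) and (3.5) give $\Delta\ge\|\chi\|^2/3\ge\gamma m/700$. For $t\ge m$, the $y_e$ are the last $m$ values of $1/K$, and $w$ is one of them. Hence one of these values differs from $1$ by at least $1/15$. ∎

### 3.3 Convergence with Hard Constraints

By a *kernel instance* we mean problem (3.2) on $n$ points with $K_0=I$, vectors $z_e=\mathbf e_i-\mathbf e_j$, at most one constraint per pair, and all $b_e\ge1$. For these instances, a single parameter controls the number of projections.

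**Theorem 3.3.** *Consider a solvable kernel instance with thresholds at most $b$, and let $\kappa=\|(K^*)^{-1}\|$.*

*(a) For any order and any $\gamma$, the relation $K_t\preceq2K^*$ requires $t\ge(\kappa-2)/4$.*

*(b) For $\gamma=\infty$ and $0<\epsilon<1$, a total of $(nb\kappa)^{O(1)}\log(2/\epsilon)$ projections, arranged in sweeps, give $D(K^*,K_t)\le\epsilon$.*

*(c) If the thresholds are integers, then $\kappa\le(2b)^{2^{O(n^2)}}$.*

We need a lemma saying that the iterates cannot shrink quickly.

**Lemma 3.4.** *Run the algorithm on a kernel instance, in any order and with any $0<\gamma\le\infty$. Let $T=\min(t,m\gamma)$. Then $K_t\succeq I/(1+2T)$.*

*Moreover, let $\tilde K\succeq0$ satisfy the dissimilarity constraints and violate each similarity constraint by at most $\eta$. Then*
$$\tilde K\preceq\big(\operatorname{tr}\tilde K+\eta T+n\log(1+2T)\big)\,K_t .$$
*Both statements also hold for $K^*_\gamma$, with $T=m\gamma$.*

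*Proof.* For a similarity constraint, (3.3) raises $\lambda_e$ by at most $1/\xi_e\le1/b_e\le1$, and $\xi_e>0$ forces $\lambda_e<\gamma$. So the similarity multipliers sum to at most $T$, and $K_t^{-1}\preceq(1+2T)I$.

Since $g_\infty(\lambda)\ge g_\gamma(\lambda)\ge0$, we have $\sum_e\delta_e\lambda_eb_e\le n\log(1+2T)$. Therefore
$$\operatorname{tr}(K_t^{-1}\tilde K)=\operatorname{tr}\tilde K+\sum_e\delta_e\lambda_ed_{\tilde K}(e)\le\operatorname{tr}\tilde K+\eta T+n\log(1+2T).$$
The left side bounds the largest eigenvalue of $K_t^{-1}\tilde K$. The same argument applies to $\lambda^*$. ∎

*Proof of Theorem 3.3.* Part (a) follows from Lemma 3.4.

(b) The matrix $(K^*)^{-1}$ fixes the all-ones vector, so $\kappa\ge1$. Each $\lambda^*_e$ is the absolute value of one of its entries, so $\lambda_e^*\le\kappa$. Complementary slackness gives $n=\operatorname{tr}K^*+\sum_e\delta_e\lambda^*_eb_e$. Hence
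$$B:=\Delta(0)=D(K^*,I)\le n+mb\kappa+n\log\kappa .$$
At most $64mB$ sweeps gain more than $1/(64m)$. After any other sweep, (3.5) and Lemma 3.2 give
$$\Delta\le\rho b\|\lambda^*-\lambda\|_1\le\rho b\sqrt m\,\|K_\lambda^{-1}-(K^*)^{-1}\|_F\le\rho b\sqrt m\,\kappa\Big(\sum_i(x_i-1)^2\Big)^{1/2},$$
where the $x_i$ are the eigenvalues of $K_\lambda^{-1}K^*$. Since $\sum_i\psi(x_i)\le\Delta\le B$, (3.1) gives $\sum_i(x_i-1)^2\le4(1+B)\Delta$. Thus $\Delta\le64(1+B)m^2b^2\kappa^2\,\Gamma$, and we conclude as in Theorem 3.1(a).

(c) We use the following known bound [2, 3]. If an integer polynomial in $k$ variables, of degree at most $8$ and with $L$-bit coefficients, has a real zero, then it has one of norm at most $2^{L2^{O(k)}}$. Consider the equations
$$G^TG\Big(I+\sum_e\delta_e\nu_e^2z_ez_e^T\Big)=I,\qquad\delta_e\big(b_e-\|Gz_e\|^2\big)=\sigma_e^2,\qquad\nu_e\sigma_e=0$$
in $G\in\mathbb R^{n\times n}$ and $\nu,\sigma\in\mathbb R^m$. These are the optimality conditions of (3.2). So they have a solution, and every solution has $G^TG=K^*$. Apply the bound to the sum of their squares, with $k\le2n^2$ and $L=O(\log(nb))$, and use $\kappa\le1+2\|\nu\|^2$. ∎

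## 4 Hard Instances for Kernel Learning

We now show that the doubly exponential bound is attained. Below, $c>0$ is an absolute constant, and a feasible $K$ may be singular.

**Theorem 4.1.** *For every large $n$ there is a solvable kernel instance on $n$ points, with integer thresholds at most $n^{O(1)}$, and a pair $(p,p')$ such that every feasible $K$ has*
$$d_K(p,p')\le2^{-2^{cn^2}}.$$
*For any order and any $\gamma$, the inequality $d_{K_t}(p,p')\le2\,d_{K^*}(p,p')$ requires $2t+1\ge2^{2^{cn^2}}$.*

Together with Theorem 3.3, this shows that the worst-case number of projections is $2^{2^{\Theta(n^2)}}$. The next theorem concerns additive error, and uses exactly the two-threshold form of [9].

**Theorem 4.2.** *For every large $n$ there is a solvable kernel instance on $n$ points, with $O(n)$ constraints, $u=1$ and $\ell=2$, and a pair $(p,p')$ with the following properties. Every feasible $K$ has $d_K(p,p')\le2^{-2^{cn}}$. Yet for any order and any $\gamma$,*
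$$d_{K_t}(p,p')\ge\frac c{n\log(t+2)}\qquad\text{for all }t\le2^{2^{cn}}.$$

Both proofs use the reduction in the next subsection.

### 4.1 From Orthogonality Constraints to Distance Constraints

**Definition 4.3.** An *orthogonality system* is a list $v_1,\dots,v_k\in\mathbb Z^s$, with repetitions allowed, together with a set $F$ of pairs of distinct indices that contains $\{1,2\}$. Its equations are $v_i^TYv_j=0$ for $\{i,j\}\in F$, in a symmetric unknown $Y$. The system is *$\eta$-critical* if:

- $Y=0$ is its only positive semidefinite solution;
- some $\tilde Y\succeq\mathbf e_1\mathbf e_1^T$ satisfies all equations except the one for $\{1,2\}$, and has $0\le v_1^T\tilde Yv_2\le\eta$.

**Lemma 4.4.** *An $\eta$-critical system yields a solvable kernel instance on $k+2s+2$ points, with a pair $(p,p')$ such that $d_K(p,p')\le8\eta$ for every feasible $K$. The thresholds are integers of size $O(1+\max_l\sum_iv_i(l)^2)$.*

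*Proof.* Append the standard basis of $\mathbb Z^s$ to the list, and let $k$ now denote the new length. Take points $0,1,\dots,k$ and $1',\dots,s'$. Their *base configuration* in $\mathbb Z^k$ is
$$y_0=0,\qquad y_i=\mathbf e_i,\qquad y_{l'}=-\sum_{i=1}^kv_i(l)\,\mathbf e_i .$$
The appended vectors make these positions distinct. Let $\bar K$ be the matrix with entries $1+y_i^Ty_j$ over all points.

Put $v_{l'}=\mathbf e_l$, and choose $v_0$ so that all the $v$'s sum to zero. Let $V$ be the matrix with these rows. Its $s$ columns are independent affine dependencies among the $y$'s, so they form a basis of $\ker\bar K$.

Let $\Omega=V\tilde YV^T$, so that $\Omega_{ij}=v_i^T\tilde Yv_j$. Constrain every pair $\{i,j\}\notin F$ with $\Omega_{ij}\ne0$, using the threshold $\|y_i-y_j\|^2$. Declare the pair similar if $\Omega_{ij}<0$ and dissimilar if $\Omega_{ij}>0$.

*Solvability.* Consider the subspace of matrices $V^T\Xi V$, where $\Xi$ is symmetric and supported on $F$. Its orthogonal complement is the solution set of the system, which contains no nonzero positive semidefinite matrix. By the theorem of the alternative [12, Proposition 1], some such $\Xi$ has $V^T\Xi V\succ0$. Thus $\Xi$ is positive definite on $\ker\bar K$, and $\bar K+\theta\Xi\succ0$ for small $\theta>0$. Since $\Xi$ has zero diagonal, this matrix meets every constraint with equality.

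*A forced near-dependency.* The rows of $\Omega$ sum to zero and $\Omega\bar K=0$. So for every $K$,
$$\langle\Omega,K\rangle=-\sum_{\{i,j\}}\Omega_{ij}\big(d_K(i,j)-\|y_i-y_j\|^2\big).$$
If $K$ is feasible, each constrained pair contributes at most $0$. The only other nonzero term belongs to $\{1,2\}$, and it is at most $2\eta$. Let $\omega$ be the first column of $V$. Since $\Omega\succeq\omega\omega^T$, we get $\omega^TK\omega\le2\eta$. As $\omega(1')=1$, the feature vector of $p=1'$ lies within $\sqrt{2\eta}$ of a fixed linear combination of the other feature vectors.

*The pair.* Add a point $p'$ with the same constraints as $p$, and leave $\{p,p'\}$ unconstrained. The last conclusion applies to both points, so $d_K(p,p')\le8\eta$.

To extend a positive definite solution, take the component of $p$ orthogonal to the span of the other points. Rotate it into a new dimension to obtain $p'$. In the base configuration we put $p'$ at the position of $p$. ∎

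### 4.2 Quadratically Many Squarings

Let $q\ge4$ be a power of two, $h=q^2$ and $N=h^2/16$. Our goal is a $2^{-2^N}$-critical system with $O(h)$ vectors of length $O(h)$. We first describe the linear maps that such a system can express.

Call a linear map between spaces of matrices *simple* if it is computed in $O(1)$ steps, on matrices with $O(h)$ rows and columns. Each step is one of the following:

- a transposition, or a sum of two earlier results;
- a product $M\mapsto PMQ$, where $P$ and $Q$ are fixed integer matrices divided by a common integer, and all these integers have size $h^{O(1)}$;
- an entrywise product $M\mapsto\Sigma\circ M$ with a fixed $\{0,\pm1\}$ matrix.

Compositions of simple maps are simple. So are adjoints, by running the computation backwards. Extracting blocks, assembling blocks, taking a trace and forming $\tau I$ from a scalar $\tau$ are all simple.

Index the rows and columns of $h\times h$ matrices by $G=\{0,\dots,q-1\}^2$.

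**Lemma 4.5.** *The shear that moves entry $(i,j)$ to position $(i,\ i+j\bmod q)$ is simple.*

*Proof.* View the elements of $G$ as bit strings, and let $H_{jw}=(-1)^{j\cdot w}$ be the Walsh matrix. For any function $f:G\to G$, put $\Sigma_{iw}=(-1)^{f(i)\cdot w}$. The simple map
$$M\mapsto\tfrac1h\big(\Sigma\circ(MH)\big)H$$
moves entry $(i,j)$ to $(i,j\oplus f(i))$. By transposition, we can likewise modify the row index by any function of the column index.

The three moves $j_1\leftarrow j_1\oplus i_2$, $i_2\leftarrow i_2\oplus j_1$ and $j_1\leftarrow j_1\oplus i_2$ exchange $i_2$ and $j_1$. They take position $((i_1,i_2),(j_1,j_2))$ to $((i_1,j_1),(i_2,j_2))$. Now permute both rows and columns by $(a,a')\mapsto(a,\ a+a'\bmod q)$, and repeat the exchange. ∎

Let $G'=\{0,\dots,q/2-1\}^2$, ordered lexicographically, and note that $G'+G'\subseteq G$. For a matrix $x$ supported on $G'\times G'$, list its entries $x_{ij}$ in lexicographic order as $x_1,\dots,x_N$. Let $\hat x$ be the shear of $x^T$, so that $\hat x_{j,i+j}=x_{ij}$. If $(i,j)$ is the $t$-th position, then
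$$(x\hat x)_{i,i+j}=\sum_{j'}x_{ij'}\,x_{i+j-j',\,j'}=x_t^2+(\text{at most $h$ products, each with a factor later than }x_t).\tag{4.1}$$
Indeed, if $j'>j$ the first factor is later. If $j'<j$, then $i+j-j'>i$ and the second factor is later.

Put $\mathcal Z(x)=[\,x^T\ \ \hat x\,]$. The upper right block of $\mathcal Z(x)^T\mathcal Z(x)$ is $x\hat x$. For a symmetric $C$ of order $2h$, define a matrix $\sigma(C)$ supported on $G'\times G'$ as follows. Set $\sigma(C)_1=0$. If $(i,j)$ is the $t$-th position and $t<N$, let $\sigma(C)_{t+1}$ be entry $(i,i+j)$ of the upper right block of $C$.

The map $\sigma$ is simple. It extracts a block, undoes the shear, masks to $G'\times G'$ and advances every entry by one position. The last operation is $x\mapsto xS+S^Tx\,\mathbf e_{\rm last}\mathbf e_{\rm first}^T$, where $S$ is the successor matrix of $G'$.

Hence $\mathcal L=\mathcal Z\circ\sigma$ is simple. It satisfies $\|\mathcal L(C)\|_F\le\|C\|_F$, and its adjoint $\mathcal L^*$ takes values in symmetric matrices with zero diagonal. Let $x^0$ have first entry $1/(2h)$ and all other entries zero, and put $Z_0=\mathcal Z(x^0)$.

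**Lemma 4.6.** *Consider a scalar $\tau\ge0$ and two positive semidefinite matrices of order $h+2h$,*
$$X=\begin{pmatrix}A&Z\\Z^T&C\end{pmatrix},\qquad X'=\begin{pmatrix}A'&-E\\-E^T&U\end{pmatrix},$$
*subject to*
$$A=\tau I,\quad Z=\tau Z_0+\mathcal L(C),\quad U=\tau I+2\mathcal L^*(E),\quad\operatorname{tr}C+\operatorname{tr}A'=2\langle Z_0,E\rangle.\tag{4.2}$$
*If $\tau=0$, then $X=X'=0$. For $\tau=1$ there is a solution with entries $O(1)$, and every solution has $0<\sigma(C)_N\le2^{-2^N}$.*

*Proof.* If $\tau=0$, then $A=0$, and so $Z=0$. Also $U$ has zero diagonal, so $U=0$ and $E=0$. The trace equation then gives $C=0$ and $A'=0$.

Now let $\tau=1$. Put $\beta_t=\frac12h^{-2^{t-1}}$, so that $\beta_1=1/(2h)$ and $\beta_{t+1}=2\beta_t^2$. By (4.1), the map
$$x\mapsto x^0+\sigma\big(\mathcal Z(x)^T\mathcal Z(x)\big)$$
sends the box $0\le x_t\le\beta_t$ to itself, because $\beta_t^2+h\beta_1\beta_{t+1}=\beta_{t+1}$. By Brouwer's theorem it has a fixed point $x^*$. We have $x^*_1>0$ and $x^*_{t+1}\ge(x^*_t)^2$, so $0<x^*_N\le\beta_N\le2^{-2^N}$.

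Put $Z_*=\mathcal Z(x^*)$ and $C_*=Z_*^TZ_*$. Then
$$Z_*=Z_0+\mathcal L(C_*),\qquad\sigma(C_*)_N=x^*_N,\qquad\|Z_*\|_F\le1/h\le1/16.$$
The map $U\mapsto I+2\mathcal L^*(Z_*U)$ is a $\frac18$-contraction. Its fixed point $U_*$ has $\|U_*-I\|_F\le1/7$, so $U_*\succ0$. Define
$$X_*=\binom I{Z_*^T}\binom I{Z_*^T}^T,\qquad X'_*=\binom{-Z_*}IU_*\binom{-Z_*}I^T .$$
These matrices satisfy the first three equations of (4.2), and $\langle X_*,X'_*\rangle=0$.

For any $X$ and $X'$ that satisfy those three equations, the terms containing $\mathcal L$ cancel in the inner product, leaving
$$\langle X,X'\rangle=\operatorname{tr}C+\big(\operatorname{tr}A'-2\langle Z_0,E\rangle\big).\tag{4.3}$$
So the fourth equation says that $\langle X,X'\rangle=0$, and $(X_*,X'_*)$ is a solution.

Let $(X,X')$ be any solution. The right side of (4.3) is a function of $X$ plus a function of $X'$. Therefore
$$\langle X,X'_*\rangle+\langle X_*,X'\rangle=\langle X,X'\rangle+\langle X_*,X'_*\rangle=0 .$$
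Both terms on the left are nonnegative, so $\langle X,X'_*\rangle=0$. Since $U_*\succ0$, this gives $X\binom{-Z_*}I=0$. That is, $Z=Z_*$ and $C=C_*$. ∎

*Proof of Theorem 4.1.* The equations (4.2) state that certain simple maps of $(\tau,X,X')$ vanish. Let $M_1,\dots,M_J$, with $J=O(1)$, be the intermediate and final results of their computations. Choose an integer $\varrho=h^{O(1)}$ that bounds the norms of all $M_j$ at $(1,X_*,X'_*)$. We write an orthogonality system that forces
$$Y=\operatorname{diag}(\tau,X,X',Y_1,\dots,Y_J),\qquad Y_j=\begin{pmatrix}\varrho\tau I&M_j\\M_j^T&\varrho\tau I\end{pmatrix}.$$

The entries outside the diagonal blocks are set to zero by equations $\mathbf e_l^TY\mathbf e_{l'}=0$. Next, let $Y^{(i)}$ be distinct diagonal blocks, and let $P_i,Q_i$ be integer matrices with $O(h)$ columns. For any set $\mathcal E$ of positions, consider the family of equations
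$$\Big(\sum_iP_i^TY^{(i)}Q_i\Big)_{aa'}=0,\qquad(a,a')\in\mathcal E.\tag{4.4}$$
Stack the $P_i$ into a matrix $P$ and the $Q_i$ into a matrix $Q$, with zeros in the rows of the other blocks. Then (4.4) reads $(P\mathbf e_a)^TY(Q\mathbf e_{a'})=0$. So the whole family costs $O(h)$ vectors, however large $\mathcal E$ is.

Every condition we need consists of $O(1)$ such families:

- A transposition, sum or product is one family, after clearing denominators.
- An entrywise product is three families, one for each value of the mask.
- Each block $\varrho\tau I$ is two families, one for its diagonal and one for its other entries.
- The vanishing of a final result is one family.

Finally, $\sigma(C)_N$ is a single entry of $Y$. We make its vanishing the equation for $\{1,2\}$.

By Lemma 4.6, a positive semidefinite solution has $\tau=0$, and is therefore zero. The point $(1,X_*,X'_*)$ supplies $\tilde Y$. So the system is $2^{-2^N}$-critical, with $k,s=O(h)$ and entries of size $h^{O(1)}$.

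Apply Lemma 4.4 with the largest $h$ that gives at most $n$ points, and pad with unconstrained points. Then $N=\Omega(n^2)$, which proves the first claim. The second follows from $d_{K_t}(p,p')\ge2/(1+2t)$, by Lemma 3.4. ∎

### 4.3 Two Thresholds and Additive Error

For Theorem 4.2 we must replace many thresholds by two. We use the quadrilateral inequality: in Euclidean space, the squared diagonals of a quadrilateral sum to at most its squared sides. In this subsection, $d$ denotes squared Euclidean distance.

**Lemma 4.7.** *Let $\theta\in(0,1]$ be rational. Each of the constraints $d(x,y)\le\theta$ and $d(x,y)\ge\theta$ is implied by a gadget of $O_\theta(1)$ new points and constraints with $u=1$ and $\ell=2$.*

*Conversely, suppose that $x,y$ satisfy the constraint and $d(x,y)\le4$. Then the new points can be placed within distance $O_\theta(1)$ of $x$, using new dimensions, so that the gadget is satisfied. If $x,y$ satisfy the constraint strictly, the gadget can be satisfied strictly.*

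*Proof.* Take $k\ge2$ mutually dissimilar points, each similar to both $x$ and $y$. Their mean squared distance to their centroid is at least $1-1/k$. So $x$ and $y$ are within $1/\sqrt k$ of the centroid, and $d(x,y)\le4/k$. For the converse, use a regular simplex centered at the midpoint of $x$ and $y$ and orthogonal to $x-y$. A path of $j$ such gadgets gives the bound $4j^2/k$, and every positive rational has this form.

For $d(x,y)\ge\theta$, add points $x',y'$ and declare $\{x,y'\}$ and $\{y,x'\}$ dissimilar. Use the gadgets above to impose
$$d(x,x')\le2-\theta,\qquad d(y,y')\le2-\theta,\qquad d(x',y')\le\theta .$$
The quadrilateral inequality gives $4\le d(x,y)+2(2-\theta)+\theta$, as required.

For the converse, take the isosceles trapezoid with squared bases $d(x,y)$ and $\theta$, and squared legs $2-\theta$. It exists because $d(x,y)\le4$. Its squared diagonals equal $2-\theta+\sqrt{\theta\,d(x,y)}\ge2$. In the strict case, shorten the legs and the base $x'y'$ slightly. ∎

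*Proof of Theorem 4.2.* Fix an integer $H\ge1$ and put $N=2H+1$. We build the instance in three stages.

*A sparse core.* Use a homogeneous form of Khachiyan's chain. Let $Y$ be block diagonal, with a scalar block $\tau$ and blocks $\begin{pmatrix}\tau_j&a_j\\a_j&a'_j\end{pmatrix}$ for $j\le N$. Impose
$$\tau_1=\tau,\qquad\tau_{j+1}=\tau_j,\qquad2a_1=\tau,\qquad a_{j+1}=a'_j,$$
and let $a'_N=0$ be the equation for $\{1,2\}$. Each of these is a single equation of type (4.4).

For $Y\succeq0$, the value $\tau=0$ forces $Y=0$. The value $\tau=1$ forces $a'_N\ge2^{-2^N}$, with equality when every $a'_j=a_j^2$. So the system is $2^{-2^N}$-critical.

Each vector meets at most two blocks, each block meets $O(1)$ vectors, and all entries are $O(1)$. Hence the matrix $\Omega$ of Lemma 4.4 has $O(N)$ nonzero entries. We obtain $O(N)$ points and constraints, thresholds at most an absolute integer constant $\beta\ge4$, and a pair $(p_0,p'_0)$.

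*An amplifier.* For $j=1,\dots,H$, add points $o_j,p_j,p'_j$. Require $d(o_j,p'_{j-1})\ge4$, and require each of $p_j,p'_j$ to be within distance $1$ of both $o_j$ and $p_{j-1}$. Let $r_j$ be the distance between $p_j$ and $p'_j$.

In a feasible configuration, $o_j$ is at distance at least $2-r_{j-1}$ from $p_{j-1}$. The quadrilateral inequality then gives $r_j^2\le4r_{j-1}$. Since $r_0/4\le2^{-2^{2H}}$, we get $r_H\le4\cdot2^{-2^H}$. We take $(p,p')=(p_H,p'_H)$.

The constraints can all be satisfied strictly. For the core, perturb the off-diagonal entries of its positive definite solution slightly; this keeps $r_0>0$. Given $r_{j-1}>0$, put $o_j$ on the line through $p'_{j-1}$ and $p_{j-1}$, slightly less than $2$ beyond $p_{j-1}$. Then put $p_j\ne p'_j$ near the midpoint of $p_{j-1}$ and $o_j$.

There is also an almost feasible configuration in which $r_H$ is large. Start from the base configuration of the core, where $r_0=0$. Let $\mathbf n_0,\mathbf n_1,\dots$ be unit vectors in a plane, each a quarter turn counterclockwise from the last. Set
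$$o_j=p_{j-1}+(2-r_{j-1})\mathbf n_{j-1},\qquad p_j,\,p'_j=p_{j-1}+\Big(1-\frac{r_{j-1}}2\Big)\mathbf n_{j-1}\pm\frac{r_j}2\mathbf n_j,$$
where $r_1=2^{-2^{H-1}}$ and $r_j^2=r_{j-1}(4-r_{j-1})$ for $j\ge2$.

All constraints hold, except that the four similarity constraints for $j=1$ are exceeded by a factor $1+r_1^2/4$. Since $r_j^2\ge r_{j-1}$, we have $r_H\ge1/2$. All points have norm $O(1)$, because $p_j=p_0+\mathbf n_0+\dots+\mathbf n_{j-1}+\frac{r_j}2\mathbf n_j$.

*Two thresholds.* Divide all thresholds and squared distances by $\beta$, and replace each constraint by its gadget from Lemma 4.7. The result has $O(H)$ points and constraints. Choose the largest $H$ that gives at most $n$ points, and pad with unconstrained points.

The strict configuration extends to the gadgets. Adding a small multiple of $I$ to its Gram matrix shows that the instance is solvable. Every feasible $K$ has $d_K(p,p')\le16\cdot2^{-2^{H+1}}$.

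The almost feasible configuration also extends. For the four exceeded constraints, dilate an exact placement of the gadget by $\sqrt{1+r_1^2/4}$. The resulting Gram matrix $\tilde K$ has trace $O(n)$ and $d_{\tilde K}(p,p')\ge1/(4\beta)$. It satisfies the dissimilarity constraints, and violates the similarity constraints by at most $2^{-2^H}$. For $t\le2^{2^H}$, Lemma 3.4 now gives
$$d_{K_t}(p,p')\ge\frac{1}{4\beta\,\big(O(n)+1+n\log(1+2t)\big)} .$$
Since $H=\Omega(n)$, the theorem follows. ∎

## 5 Special Cases

We now apply the results to three settings that arise in [9].

### 5.1 Metric Learning from Class Labels

Multiplying $z_e$ by $\alpha$ and $b_e$ by $\alpha^2$ changes neither (3.2) nor the iterates. Fix any $0<u<\ell$ and rescale the instance of Theorem 4.1 accordingly. Let one class consist of the origin and the points $\sqrt{u/b_e}\,z_e$ for the similarity constraints. Let a second class consist of the points $\sqrt{\ell/b_e}\,z_e$ for the dissimilarity constraints. Constrain each point against the origin.

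All constraints now agree with the labels and use two thresholds. Thus LogDet metric learning in $\mathbb R^d$ can require $2^{2^{\Omega(d^2)}}$ projections.

### 5.2 Slack Parameters and Stopping Rules

By Lemma 3.4, our lower bounds hold for $K^*_\gamma$ with $m\gamma$ in place of $t$. On the instance of Theorem 4.1, the slack solution approximates $d_{K^*}(p,p')$ within a factor of two only if $\gamma\ge2^{2^{\Omega(n^2)}}$. So the polynomial bound of Theorem 3.1 is obtained by solving a different problem.

Small constraint violations do not reveal the error. Take $\gamma=\infty$ in the instance of Theorem 4.2. Setting $r_1=0$ in its proof gives an exactly feasible $\tilde K$ of trace $O(n)$. From $\operatorname{tr}(K_t^{-1}\tilde K)\ge0$ we get $-\sum_e\delta_e\lambda_eb_e\le\operatorname{tr}\tilde K$, and hence $g=O(n\log(t+2))$.

One of the first $k$ sweeps therefore gains $O(n\log(nk)/k)$. By Lemma 3.2, once $k\ge n^3$ that sweep ends with all violations $O(n\sqrt{\log(nk)/k})$. Meanwhile the error in $d(p,p')$ is still $\Omega(1/(n\log(nk)))$, for doubly exponentially many sweeps.

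### 5.3 Exact Kernelization

Definition 4.1 and Theorem 4.2 of [9] concern solvability in time polynomial in $n$ and $m$, with LogDet as the motivating loss. For this loss, such a guarantee can only refer to approximate feasibility.

In our Theorem 4.1, a feasible $K\succ0$ has $0<d_K(p,p')\le2^{-2^{cn^2}}$. If $K$ is rational, the denominators of three of its entries therefore have at least $2^{cn^2}$ bits in total.

Approximate feasibility does not approximate the optimal value either. That value is $2^{\Omega(n^2)}$. Yet the Gram matrix of the base configuration plus $\epsilon I$ is feasible up to $2\epsilon$, and its divergence is only $n^{O(1)}+n\log(1/\epsilon)$ for $0<\epsilon<1$.

## 6 Conclusions

We have determined how many Bregman projections LogDet learning needs in the worst case. With slack variables, the cyclic order takes $\gamma m^3$ projections up to a logarithmic factor. With hard constraints, the count is polynomially related to the norm of the inverse of the optimal kernel. Its worst case is $2^{2^{\Theta(n^2)}}$, which is doubly exponential in the number of parameters being learned. Our examples are designed to be hard, and they do not contradict the fast convergence reported on benchmark data.

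Two questions remain. The exponent $n^2$ for kernel learning uses thresholds that depend on the pair; with two thresholds and $K_0=I$ we have proved only $2^{2^{\Omega(n)}}$. Also, the lower bound $\gamma m^3$ is for a fixed cyclic order, and the worst case for random orders is open.
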